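# Vector Variational Inequalities and Vector Equilibria with Nonconvex Values: The Number of Criteria Needed for Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector variational inequalities on a convex compact set $K\subset\mathbb R^n$ in which each of the $m$ criteria is an upper semicontinuous mapping with nonempty compact, possibly nonconvex, values. All such problems have strong solutions if and only if $m>\dim K$, and we find the exact bound for values of prescribed connectivity. Vector network equilibria, defined by strict dominance with costs of the same type, require far fewer criteria. For $r$ origin-destination pairs with at most $k$ paths each, the least number of criteria that guarantees an equilibrium is exactly $\lfloor\log_2r\rfloor+2$ if $k=2$. It is $(\ln r+O(\ln\ln r))/\ln\frac{k}{k-1}$ as $r\to\infty$, uniformly in $k\geqslant2$, whereas the associated variational inequality needs $r(k-1)+1$ criteria. We also find the corresponding number for a migration model with set-valued utilities.

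**Mathematics Subject Classifications.** 49J40, 90B20, 90C29.

**Key words:** Discontinuous costs, nonconvex values, strong solutions, vector network equilibrium, vector variational inequalities.

## 1. Introduction

Existence results for set-valued variational inequalities usually require the values of the cost mapping to be convex, or at least topologically trivial. In the scalar case some such condition is unavoidable: a single jump of a monotone cost function can destroy solvability unless the jump is filled in. The same kind of condition is customary for strong solutions of vector problems; see e.g. [7] and references therein. In particular, Konnov [10] showed that a vector variational inequality with convex compact values is equivalent to a scalar one, whose cost mapping is the convex hull of the criteria. He applied this fact to the network equilibria of Yang and Goh [14] and to a migration model.

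This scalarization suggests that a vector problem performs a part of the convexification by itself. We therefore ask whether sufficiently many criteria can replace convexity of the values, and how many are needed. We work in finite dimensions, with the componentwise ordering and with values chosen independently for different criteria, as in [10].

For variational inequalities, the answer is the dimension of the feasible set plus one, and a criterion with highly connected values counts several times (Theorem 1). Without connectivity, the existence part is a variational form of the colourful Knaster–Kuratowski–Mazurkiewicz theorems of Gale [6] and of Frick and Zerbib [5].

Our main results concern network equilibria, where the answer turns out to be logarithmic in the number $r$ of origin-destination pairs. We find it exactly for two paths per pair (Theorem 2), and asymptotically for $k$ paths per pair, uniformly in $k$ (Theorem 3). The closest earlier result known to us belongs to fair division. Nyman, Su and Zerbib [12, Theorem 1.3] divide $r$ days into $k$ shifts each and, under suitable assumptions on preferences, cover all shifts by at most $k(1+\ln r)$ persons selected from a pool of $r(k-1)+1$; see also [1] for related matching problems. The number of criteria corresponds to the size of the pool, so that this approach gives a bound linear in $r$. We reduce it to a logarithmic one and construct examples showing that the new bound is sharp. Scalar networks with discontinuous costs have been treated by modifying the equilibrium concept; see e.g. [3]. Here the dominance condition is left unchanged.

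## 2. A Scalarization for Nonconvex Values

A set-valued mapping from a compact set into $\mathbb R^n$ will be called *admissible* if its values are nonempty and its graph is compact. Equivalently, it is upper semicontinuous with nonempty compact values. For instance, closing the graph of any bounded single-valued mapping gives an admissible mapping.

Let $K\subset\mathbb R^n$ be nonempty, convex and compact, and let $T_1,\dots,T_m:K\to2^{\mathbb R^n}$ be admissible. A point $x^*\in K$ is a *strong solution* of the *vector variational inequality* (VVI for short) if

$$\exists t_l\in T_l(x^*),\ l=1,\dots,m:\qquad \max_l\,\langle t_l,y-x^*\rangle\geqslant0\quad\forall y\in K. \tag{1}$$

If the values are convex, then by [10, Theorem 1] problem (1) is equivalent to the scalar problem

$$\exists f\in F(x^*):\qquad\langle f,y-x^*\rangle\geqslant0\quad\forall y\in K, \tag{2}$$

where $F(x)=\operatorname{conv}\bigcup_lT_l(x)$. With this reading of the convex hull, the implication (2) $\Rightarrow$ (1), which is stated in [10, Remark 1] for arbitrary values, can fail without convexity. Indeed, let $m=1$, $K=[-1,1]$ and $T_1(x)=\{t\in\{-1,1\}\mid tx\geqslant0\}$. Then $0$ solves (2), but (1) has no solutions. The appropriate scalar mapping is

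$$J(x)=\bigcup\big\{\operatorname{conv}\{t_1,\dots,t_m\}\ \big|\ t_l\in T_l(x),\ l=1,\dots,m\big\}.$$

LEMMA 1. *Problem* (1) *is equivalent to problem* (2) *with $J$ in place of $F$.*

*Proof.* Fix $t_1,\dots,t_m$ and apply the minimax theorem to $\sum_l\lambda_l\langle t_l,y-x^*\rangle$, where $y\in K$ and $\lambda$ belongs to the unit simplex. □

Let $s\geqslant1$ be an integer. A nonempty compact set $A\subset\mathbb R^n$ has *connectivity at least $s$* if each neighbourhood $U$ of $A$ contains a neighbourhood $V$ of $A$ with the following property: for $0\leqslant q\leqslant s-2$, every continuous mapping of the $q$-sphere into $V$ extends to a continuous mapping of the $(q+1)$-ball into $U$. This is the property $UV^{s-2}$ of geometric topology. It is no restriction if $s=1$, and it holds with $s=2$ for connected sets. Convex sets have it for all $s$, and a round sphere of dimension $s-1$ has connectivity at least $s$.

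We need a standard approximation property (cf. [8]), whose proof we include for completeness. For a mapping $\Gamma$ on a compact set $Z$, let $\Gamma[z,\varepsilon]$ be the open $\varepsilon$-neighbourhood of $\bigcup\{\Gamma(z')\mid z'\in Z,\ \|z'-z\|<\varepsilon\}$.

LEMMA 2. *Let $Z$ be a triangulable compact set of dimension at most $s-1$, and let $\Gamma$ be admissible on $Z$ with values of connectivity at least $s$. Then, for each $\varepsilon>0$, there is a continuous mapping $g$ with $g(z)\in\Gamma[z,\varepsilon]$ for all $z\in Z$.*

*Proof.* Given $z_0\in Z$, let $U$ be the $\varepsilon$-neighbourhood of $\Gamma(z_0)$ and take $V$ as in the definition. Choose $\delta_0\in(0,\varepsilon]$ with $\Gamma[z_0,2\delta_0]\subseteq V$. If $\|z-z_0\|<\delta_0$, then $\Gamma[z,\delta_0]\subseteq V$ and $U\subseteq\Gamma[z,\varepsilon]$. By compactness, there is $\delta(\varepsilon)\in(0,\varepsilon]$ such that, for all $z$ and $q\leqslant s-2$, each mapping of the $q$-sphere into $\Gamma[z,\delta(\varepsilon)]$ extends over the ball within $\Gamma[z,\varepsilon]$.

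Set $\varepsilon_{s-1}=\varepsilon$ and $\varepsilon_q=\delta(\varepsilon_{q+1}/2)/2$, and triangulate $Z$ with simplices of diameter less than $\varepsilon_0$. Choose $g(z)\in\Gamma(z)$ at the vertices. Suppose that $g(z)\in\Gamma[z,\varepsilon_q]$ on the $q$-skeleton. The boundary of a $(q+1)$-simplex with a vertex $z_0$ is mapped into $\Gamma[z_0,2\varepsilon_q]$. Hence $g$ extends over this simplex within $\Gamma[z_0,\varepsilon_{q+1}/2]$, which is contained in $\Gamma[z,\varepsilon_{q+1}]$ for each point $z$ of the simplex. The result follows by induction. □

THEOREM 1. *Let $s_1,\dots,s_m$ be positive integers.*

(i) *If the values of each $T_l$ have connectivity at least $s_l$ and $s_1+\dots+s_m>\dim K$, then* (1) *has a solution. Here $\dim K$ can be replaced with $\dim\pi(K)$ if*
$$T_l(x)=f_l(x)+\Gamma_l(\pi x),\qquad l=1,\dots,m,$$
*where $\pi$ is linear, $f_l$ is continuous and single-valued, and $\Gamma_l$ is admissible on $\pi(K)$.*

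(ii) *If $s_1+\dots+s_m\leqslant\dim K$, then there are monotone admissible mappings $T_l$, with values of connectivity at least $s_l$, for which* (1) *has no solutions.*

*Proof.* (i) It suffices to prove the second assertion. We combine Lemma 2 with the labelling of a barycentric subdivision used in [13].

The set $Z=\pi(K)$ is homeomorphic to a simplex of some dimension $d<\sum_ls_l$. Triangulate it with simplices of diameter less than $\varepsilon$ and pass to the barycentric subdivision. Label the barycentre of each $j$-simplex with $j$, so that the vertices of any new simplex have different labels. Split $\{0,\dots,d\}$ into $m$ possibly empty classes, the $l$th class having at most $s_l$ elements. The vertices with labels in the $l$th class span a subcomplex $Z_l$ of dimension at most $s_l-1$. Let $g_l$ be the approximation of $\Gamma_l$ on $Z_l$ given by Lemma 2.

For $z\in Z$, let $\lambda_l(z)$ be the sum of its barycentric coordinates at the vertices of $Z_l$. If $\lambda_l(z)>0$, normalizing these coordinates gives a point $z_l(z)\in Z_l$, which depends continuously on $z$ and satisfies $\|z_l(z)-z\|<\varepsilon$. The mapping

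$$\Phi(x)=\sum_{l:\ \lambda_l(\pi x)>0}\lambda_l(\pi x)\big[f_l(x)+g_l(z_l(\pi x))\big]$$

is continuous on $K$, since the terms in brackets are bounded. By the Hartman–Stampacchia theorem [9], there is $x_\varepsilon\in K$ with $\langle\Phi(x_\varepsilon),y-x_\varepsilon\rangle\geqslant0$ for all $y\in K$. The vector $\Phi(x_\varepsilon)$ is a convex combination of some points $t_l\in f_l(x_\varepsilon)+\Gamma_l[\pi x_\varepsilon,2\varepsilon]$, $l=1,\dots,m$. Let $\varepsilon\to0$ along a sequence for which $x_\varepsilon$, the points $t_l$ and their coefficients converge. Since the graphs are compact, Lemma 1 shows that the limit of $x_\varepsilon$ solves (1).

(ii) We can assume that $0$ is in the relative interior of $K$. Choose mutually orthogonal subspaces $E_l$ of the linear hull of $K$ with $\dim E_l=s_l$. Let $T_l(x)$ be the set of maximizers of $\langle\cdot,x\rangle$ on the unit sphere of $E_l$. This mapping is admissible and monotone, and each value is a point or a sphere of dimension $s_l-1$. Every $f\in J(x)$ is nonzero, by orthogonality, and satisfies $\langle f,x\rangle\geqslant0$. For small $\varepsilon>0$, the point $y=-\varepsilon f$ belongs to $K$ and $\langle f,y-x\rangle<0$. It remains to apply Lemma 1. □

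Thus, the least number of criteria that guarantees a strong solution is $\dim K+1$ for arbitrary admissible mappings, and $\lceil(\dim K+1)/2\rceil$ for those with connected values. Monotonicity reduces neither number.

## 3. Applications to Vector Equilibrium Problems

We begin with the **vector network equilibrium problem** of [10, 14], now with set-valued costs. Each origin-destination (O-D) pair $i$ has a demand $d_i>0$ and a prescribed nonempty finite set of paths $P_i$. Let $P$ be the disjoint union of these sets. The feasible flows form the set

$$H=\Big\{h\in\mathbb R^P_+\ \Big|\ \sum_{p\in P_i}h_p=d_i\ \text{ for all } i\Big\}.$$

A path $p$ is *used* if $h_p>0$. The path costs in the $l$th criterion are given by an admissible mapping $G^l:H\to2^{\mathbb R^P}$. We call $h^*\in H$ a *vector equilibrium* if there are $g^l\in G^l(h^*)$, $l=1,\dots,m$, such that

$$\forall i,\ \forall p,q\in P_i:\qquad g^l_q>g^l_p\ \text{ for all } l\ \Longrightarrow\ h^*_q=0. \tag{3}$$

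Let $M(r,k)$ be the least $m$ such that every problem with at most $r$ O-D pairs, at most $k$ paths per pair and $m$ admissible cost mappings has a vector equilibrium. Adding a criterion preserves equilibria. Hence one unsolvable problem with $m$ criteria shows that $M(r,k)>m$.

The usual sufficient condition for (3) is the VVI with $K=H$ and $T_l=G^l$. Indeed, if (3) fails, shifting flow from $q$ to $p$ violates (1). Theorem 1 therefore gives

$$M(r,k)\leqslant r(k-1)+1, \tag{4}$$

and, by part (ii), no smaller number of criteria guarantees solvability of the VVI. To improve (4), we restate (3) as a covering condition.

A *profile* is a subset of $P$ containing exactly one path from each $P_i$. A *rule* $A$ assigns to each $h\in H$ a nonempty set of profiles $A(h)$, so that $\{h\mid a\in A(h)\}$ is closed for every profile $a$. Rules $A^1,\dots,A^m$ *cover* a flow $h$ if there are profiles $a^l\in A^l(h)$ whose union contains all used paths.

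LEMMA 3. (i) *For any $m$ admissible cost mappings, there are $m$ rules such that each covered flow is a vector equilibrium.*

(ii) *For any $m$ rules, there are $m$ admissible cost mappings, with positive costs and finite values, such that each vector equilibrium is covered.*

*Proof.* (i) Let $A^l(h)$ consist of the profiles that, for some $g\in G^l(h)$, contain a cheapest path of every pair. This is a rule because the graph of $G^l$ is compact. A path that is cheapest in one criterion is not strictly dominated.

(ii) Let each path be a separate arc, and order each $P_i$ cyclically. For a profile $a$, set $g^a_p=1+j$ if $p\in P_i$ lies $j$ steps after the path of $a$ in $P_i$, where $0\leqslant j<|P_i|$. Set $G^l(h)=\{g^a\mid a\in A^l(h)\}$. A path that belongs to none of the selected profiles is dearer than its predecessor in all criteria. □

Next we show that a fractional covering always exists.

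LEMMA 4. *Suppose that $|P_i|\leqslant k$ for all $i$. For any rules $A^1,\dots,A^m$, there are $h^*\in H$ and probability distributions $\mu^l$ on $A^l(h^*)$ such that*

$$\sum_{l=1}^m\mu^l\{a\mid p\in a\}\geqslant\frac mk\qquad\text{whenever } h^*_p>0.$$

*Proof.* Let $\chi_a$ be the indicator vector of $a$, and set $B(h)=\sum_l\operatorname{conv}\{\chi_a\mid a\in A^l(h)\}$. This mapping is admissible with convex values. Theorem 1, applied to the single criterion $-B$, gives $h^*\in H$ and $z\in B(h^*)$ such that $h^*$ maximizes $\langle z,\cdot\rangle$ on $H$. Hence each used path in $P_i$ maximizes $z_p$ over $P_i$. Since $\sum_{p\in P_i}z_p=m$, this maximum is at least $m/k$. The coefficients in a representation of $z$ define the distributions $\mu^l$. □

Choose the profiles $a^l$ independently according to $\mu^l$. By the arithmetic-geometric mean inequality, a given used path belongs to none of them with probability at most $(1-1/k)^m$. It follows from Lemma 3(i) that

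$$rk\,(1-1/k)^m<1\quad\Longrightarrow\quad M(r,k)\leqslant m. \tag{5}$$

For two paths per pair, this estimate is exact.

THEOREM 2. *For every $r\geqslant1$,*
$$M(r,2)=\lfloor\log_2r\rfloor+2.$$
*Moreover, one criterion fewer is insufficient even for networks with prescribed paths in which each arc cost is a nondecreasing step function of the flow on that arc, with at most one jump and both one-sided values allowed at the jump.*

*Proof.* The upper bound follows from (5). For the lower bound, it suffices to construct, for each $m\geqslant1$, an unsolvable problem with $m$ criteria and $2^{m-1}$ pairs.

For a binary word $v$, let $\bar v$ be obtained by changing all its digits. Take nodes $0,1,\dots,m$. For each $l=1,\dots,m$, each word $v$ of length $l-1$ and each digit $b$, take an arc $\alpha(v,b)$ from node $l-1$ to node $l$, with the identification $\alpha(v,b)=\alpha(\bar v,b)$. A word $u=u_1\dots u_m$ defines the path with arcs $\alpha(u_1\dots u_{l-1},u_l)$, $l=1,\dots,m$. Each set $\{u,\bar u\}$ is the path set of one O-D pair with unit demand. The pairs can be given separate origins and destinations, attached to nodes $0$ and $m$ by arcs of constant cost.

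If $u$ contains $\alpha(v,b)$, then $\bar u$ contains $\alpha(v,\bar b)$. Hence the flows on $\alpha(v,0)$ and $\alpha(v,1)$ have a constant sum $2\theta_v$. In the $l$th criterion, let each arc $\alpha(v,1)$ with $v$ of length $l-1$ cost $1$ if its flow is less than $\theta_v$, and $3$ if its flow is greater than $\theta_v$. Both values are allowed in the case of equality. All other arcs cost $2$ in this criterion. Thus, for any choice of values, one of the arcs $\alpha(v,0)$, $\alpha(v,1)$ is dearer by $1$ in the $l$th criterion, and it carries at least as much flow as the other.

Let $\phi(v)$ be the total flow on the paths whose words begin with $v$. If $l=1$, the flow on $\alpha(v,b)$ is $\phi(b)$. If $l\geqslant2$, it is

$$\phi(vb)+\phi(\bar vb)=\phi(vb)-\phi(v\bar b)+2^{m-l},$$

because the words beginning with $\bar vb$ or $v\bar b$ form $2^{m-l}$ pairs. In both cases, the dearer arc $\alpha(v,b)$ satisfies $\phi(vb)\geqslant\phi(v\bar b)$, and so $\phi(vb)\geqslant\phi(v)/2$.

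Now fix a flow and a choice of cost values. Starting from the empty word, append at step $l$ the digit of the arc that is dearer in the $l$th criterion. The resulting word $u$ satisfies $h_u\geqslant2^{-m}\cdot2^{m-1}>0$. In every criterion, the path $u$ is dearer than $\bar u$ by $1$. Hence (3) fails. □

The case $m=2$ is akin to the known counterexample for two persons and two cakes [4].

For large $k$, condition (5) loses a term of order $k\ln k$, and the above example has to be replaced. In what follows we write

$$\Lambda=\ln r,\qquad\beta_k=1\Big/\ln\frac k{k-1},$$

so that $k-1\leqslant\beta_k\leqslant k$. The words "for large $r$" mean that $r$ exceeds an absolute constant. We recall the Lovász local lemma; see [2, Chapter 5].

PROPOSITION 1. *Suppose that each of finitely many events has probability at most $\eta$ and is mutually independent of all but at most $D-1$ of the others. If $e\eta D\leqslant1$, then with positive probability none of the events occurs.*

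The next lemma uses the known technique of rounding in stages by means of the local lemma; cf. [11].

LEMMA 5. *Let $r$ be large and $\tau=\Lambda+6\ln\Lambda$. Let $E\subseteq P$, and let $\mu^1,\dots,\mu^m$ be probability distributions on subsets of $P$ with at most $r$ elements. If $\sum_l\mu^l\{a\mid p\in a\}\geqslant\tau$ for all $p\in E$, then there are sets $a^l$ in the supports of $\mu^l$ whose union contains $E$.*

*Proof.* A *$(Q,\rho)$-system* consists of $m$ lists of $Q$ entries each, such that every entry of the $l$th list is a subset of a set in the support of $\mu^l$, and every $p\in E$ lies in at least $\rho Q$ entries altogether. By deleting elements, we can always assume that the entries are subsets of $E$ and that each $p\in E$ lies in exactly $N=\lceil\rho Q\rceil$ of them. We shall only use $\rho\in[\Lambda,2\Lambda]$, so that $N\leqslant3\Lambda Q$.

Let $Q_0$ be the power of two in $[\Lambda^2,2\Lambda^2)$. Dyadic approximation of the distributions gives a $(2^jQ_0,\tau-1)$-system for some $j$.

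Consider a $(Q,\rho)$-system with $Q=2^jQ_0$, $j\geqslant1$. Split each list into couples and retain one entry of each couple, independently and uniformly. The number of retained entries containing $p$ has mean $N/2$ and is a sum of at most $N$ independent variables in $[0,1]$. By Hoeffding's inequality, it is less than $N/2-\sqrt{N\ln(rN)}$ with probability at most $(rN)^{-2}$. This event is determined by at most $N$ couples, which contain at most $2rN$ elements. Proposition 1 with $D=2rN$ therefore gives a $(Q/2,\rho')$-system, where

$$\rho-\rho'=\frac{2\sqrt{N\ln(rN)}}Q\leqslant6\sqrt{j\,2^{-j}}.$$

Here we used $\ln(rN)\leqslant\ln(6r\Lambda^32^j)\leqslant3j\Lambda$. The sum of these losses over all $j$ is bounded by an absolute constant $c$. Hence, for large $r$, the parameter $\rho$ stays in $[\Lambda,2\Lambda]$ and we arrive at a $(Q_0,\tau-1-c)$-system.

Now choose one entry from each list, independently and uniformly. A given $p\in E$ lies in no chosen entry with probability at most

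$$\exp(-N/Q_0)\leqslant\frac{e^{1+c}}{r\Lambda^6}.$$

This event is determined by at most $N$ lists, which contain at most $NQ_0r\leqslant12r\Lambda^5$ elements. For large $r$, Proposition 1 applies again and gives the required sets. □

For the lower bound, we construct rules each of which covers little more than the fraction $1/k$ of the remaining flow, whatever the preceding rules have selected. It is convenient to define rules on a cube of weights in the same way as on $H$, and to write $w(U)=\sum_{p\in U}w_p$.

LEMMA 6. *Let $r$ be large, $2\leqslant\kappa\leqslant\Lambda^2$, and $L=\lfloor\beta_\kappa(\Lambda-11\ln\Lambda)\rfloor$. Suppose that there are $r$ pairs with $\kappa$ paths each. Then there are rules $A^1,\dots,A^L$ on $[0,1]^P$ such that*

$$w(P)\geqslant r/\Lambda^3,\quad a^l\in A^l(w)\ \text{ for all } l\quad\Longrightarrow\quad w\big(P\setminus(a^1\cup\dots\cup a^L)\big)>0.$$

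*Proof.* Set $\delta=1/\Lambda$ and $\rho=1-(1+\delta)/\kappa$. We successively construct families $\mathcal A_1,\dots,\mathcal A_L$ of at most $r^2$ profiles each. Given the first $l-1$ families, let $\mathcal U_l$ consist of all sets $P\setminus(a^1\cup\dots\cup a^{l-1})$ with $a^j\in\mathcal A_j$. Since $L\leqslant\kappa\Lambda\leqslant\Lambda^3$, we have $|\mathcal U_l|\leqslant r^{2L}\leqslant\exp(2\Lambda^4)$.

Fix $w\in[0,1]^P$ and $U\in\mathcal U_l$, and choose a profile $a$ uniformly. The variable $Y=w(U\cap a)$ has mean $w(U)/\kappa$ and is a sum of $r$ independent variables in $[0,1]$. Hence

$$\mathbb E\,e^{\delta Y}\leqslant\exp\big((e^\delta-1)w(U)/\kappa\big)\leqslant\exp\big(\delta(1+\delta)w(U)/\kappa\big).$$

By Markov's inequality, the estimate

$$w(U\setminus a)\geqslant\rho\,w(U)-3\Lambda^5 \tag{6}$$

fails with probability at most $\exp(-3\Lambda^4)$. So, with probability at least $1/2$, it holds for all $U\in\mathcal U_l$.

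Consider the grid of vectors $w$ whose coordinates are multiples of $1/(r\kappa)$. It has $(r\kappa+1)^{r\kappa}<2^{r^2}$ points. Drawing $r^2$ independent profiles, we thus obtain with positive probability a family $\mathcal A_l$ that contains, for each grid point, a profile satisfying (6) for all $U\in\mathcal U_l$. Rounding an arbitrary $w$ down to the grid decreases the weight of any set by at most $1$. Therefore, the set

$$A^l(w)=\big\{a\in\mathcal A_l\ \big|\ w(U\setminus a)\geqslant\rho\,w(U)-4\Lambda^5\ \ \forall U\in\mathcal U_l\big\}$$

is nonempty for every $w$. It is defined by closed conditions, so $A^l$ is a rule.

If $a^l\in A^l(w)$ for all $l$, then the weight outside these profiles is at least

$$\rho^Lw(P)-\frac{4\Lambda^5}{1-\rho}\geqslant\rho^Lw(P)-4\Lambda^7.$$

Moreover,

$$\rho^L=\Big(1-\frac1\kappa\Big)^L\Big(1-\frac\delta{\kappa-1}\Big)^L\geqslant\exp\Big(-\frac L{\beta_\kappa}-\frac{2\delta L}{\kappa-1}\Big)\geqslant\frac{e^{-4}\Lambda^{11}}r.$$

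If $w(P)\geqslant r/\Lambda^3$, the remaining weight is thus at least $e^{-4}\Lambda^8-4\Lambda^7$, which is positive for large $r$. □

THEOREM 3. *There is an absolute constant $r_0$ such that, for all $r\geqslant r_0$ and all $k\geqslant2$,*

$$\ln r-12\ln\ln r\ \leqslant\ M(r,k)\,\ln\frac k{k-1}\ \leqslant\ \ln r+7\ln\ln r.$$

*Proof.* We start with the upper bound. If $k\leqslant\Lambda$, then (5) gives $M(r,k)\leqslant\beta_k(\Lambda+\ln\Lambda)+1$. If $k>\Lambda$, take $m=\lceil k\tau\rceil$. Lemma 4, followed by Lemma 5 for the set $E$ of used paths, shows that any $m$ rules cover some flow. By Lemma 3(i),

$$M(r,k)\leqslant(\beta_k+1)\tau+1\leqslant\beta_k(\tau+3),$$

since $\beta_k\geqslant\Lambda-1$. Both estimates imply the assertion for large $r$.

For the lower bound, take $r$ pairs with unit demands and $k$ paths each. By Lemma 3(ii), it suffices to construct sufficiently many rules that cover no flow. If $k\leqslant\Lambda^2$, apply Lemma 6 with $\kappa=k$ and $w=h$. Since $h(P)=r$, we obtain $M(r,k)\geqslant L+1\geqslant\beta_k(\Lambda-11\ln\Lambda)$.

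Suppose now that $k>\Lambda^2$. Set

$$\kappa=\lceil\Lambda\rceil,\qquad\theta=\Lambda/k,\qquad\gamma=\lfloor(1-1/\Lambda)k/\kappa\rfloor,$$

and take $L$ and $A^1,\dots,A^L$ from Lemma 6. Split each $P_i$ into blocks $P_{i1},\dots,P_{i\gamma}$ of $\kappa$ paths and a *reserve* consisting of the remaining paths. The reserve has at least $1/\theta$ paths, so its least loaded paths have flow at most $\theta$.

For $j=1,\dots,\gamma$ and $l=1,\dots,L$, define the rule $(j,l)$ as follows. Apply $A^l$ to the weights $w_p=\min\{1,h_p/\theta\}$, $p\in\bigcup_iP_{ij}$. Any resulting profile gives a *tentative* path in each block $P_{ij}$. A tentative path $p$ is retained if $h_p<\theta$, and is replaced with any least loaded reserve path of the same pair if $h_p>\theta$. Both options are allowed if $h_p=\theta$. The flows at which a given profile can result form a finite union of closed sets, so this is indeed a rule.

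Assume that these $\gamma L$ rules cover a flow $h$, and fix the corresponding choices. Every selected path has flow at most $\theta$, hence $h_p\leqslant\theta$ for all $p$. Let $\sigma_i$ be the flow of pair $i$ outside its reserve. Only tentative paths with flow exactly $\theta$ can have been replaced. Pair $i$ has at most $\sigma_i/\theta$ such paths, and each of them is tentative for at most $L$ rules. Thus the selected reserve paths of pair $i$ carry a total flow of at most $L\sigma_i$. Since all used paths are selected, $1-\sigma_i\leqslant L\sigma_i$, that is, $\sigma_i\geqslant1/(L+1)$.

We have $\gamma\theta\leqslant1$ and $L+1\leqslant\Lambda^3$. Hence, for some $j$,

$$w\Big(\bigcup_iP_{ij}\Big)\geqslant\frac r{(L+1)\gamma\theta}\geqslant\frac r{\Lambda^3}.$$

By Lemma 6, some used path in $\bigcup_iP_{ij}$ is tentative for none of the rules $(j,l)$. No other rule can select this path, which is a contradiction.

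Finally, $\gamma\geqslant(1-3/\Lambda)k/\kappa$ and $L\geqslant(\kappa-1)(\Lambda-11\ln\Lambda-1)$. Therefore, for large $r$,

$$M(r,k)>\gamma L\geqslant k(\Lambda-11\ln\Lambda-5)\geqslant\beta_k(\Lambda-12\ln\Lambda).\qquad\square$$

REMARK 1. For one pair with $k$ paths, fewer than $k$ rules that select least loaded paths cover no flow. Hence $M(r,k)\geqslant k$. Together with (4) and Theorem 3, this shows that $M(r,k)$ lies between two absolute positive multiples of $k\ln(2r)$ for all $r\geqslant1$ and $k\geqslant2$. Unlike those in Theorem 2, the costs giving the lower bound in Theorem 3 are not asserted to be monotone. We do not know whether monotone costs obey the same asymptotic formula when $k\geqslant3$.

We finally turn to the **vector migration equilibrium model** of [10]. There are $\nu\geqslant2$ locations with initial populations $b_i>0$. The feasible set $K$ consists of the pairs $(x,h)$ of populations $x_i$ and migration flows $h_{ij}\geqslant0$, $i\neq j$, such that

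$$\sum_{j\ne i}h_{ij}\leqslant b_i,\qquad x_i=b_i+\sum_{j\neq i}(h_{ji}-h_{ij})\qquad\text{for all } i.$$

Its projection onto the first component is the simplex $Z=\{x\geqslant0\mid\sum_ix_i=\sum_ib_i\}$. Suppose that the migration costs $c^l(h)$ are continuous, while the utilities are admissible mappings $U^l:Z\to2^{\mathbb R^\nu}$. In accordance with [10, Proposition 7], we call $(x^*,h^*)\in K$ a *w-equilibrium* if there are $u^l\in U^l(x^*)$ and $\lambda_l\geqslant0$ with $\sum_l\lambda_l=1$ such that

$$\sum_{l=1}^m\lambda_l\big[\langle u^l,x^*-x\rangle+\langle c^l(h^*),h-h^*\rangle\big]\geqslant0\qquad\forall(x,h)\in K. \tag{7}$$

Although $K$ has dimension $\nu(\nu-1)$, the required number of criteria is only $\nu$.

COROLLARY 1. *A w-equilibrium exists for all continuous migration costs and all admissible utilities if and only if $m\geqslant\nu$.*

*Proof.* Since $\dim Z=\nu-1$, sufficiency follows from Lemma 1 and Theorem 1(i) with $\pi(x,h)=x$ and $s_l=1$.

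Conversely, let $c^l=0$, and let $U^l(x)$ consist of the coordinate unit vectors of the least populated locations. If (7) holds, then $x^*$ maximizes $\langle\sum_l\lambda_lu^l,\cdot\rangle$ on $Z$. Hence every inhabited location is among the at most $m$ locations selected by $u^1,\dots,u^m$. Since these are least populated, all locations are inhabited, and $m\geqslant\nu$. □

## References

1. Aharoni, R., Berger, E., Briggs, J., Segal-Halevi, E. and Zerbib, S. (2022), Fractionally balanced hypergraphs and rainbow KKM theorems, *Combinatorica* 42; arXiv:2011.01053.
2. Alon, N. and Spencer, J.H. (2016), *The Probabilistic Method*, 4th edn, Wiley, Hoboken.
3. Bernstein, D. and Smith, T.E. (1994), Equilibria for networks with lower semicontinuous costs: with an application to congestion pricing, *Transportation Science* 28, 221–235.
4. Cloutier, J., Nyman, K.L. and Su, F.E. (2010), Two-player envy-free multi-cake division, *Mathematical Social Sciences* 59, 26–37.
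5. Frick, F. and Zerbib, S. (2019), Colorful coverings of polytopes and piercing numbers of colorful $d$-intervals, *Combinatorica* 39, 627–637.
6. Gale, D. (1984), Equilibrium in a discrete exchange economy with money, *International J. Game Theory* 13, 61–64.
7. Giannessi, F. (ed.) (2000), *Vector Variational Inequalities and Vector Equilibria. Mathematical Theories*, Kluwer Academic Publishers, Dordrecht.
8. Górniewicz, L., Granas, A. and Kryszewski, W. (1991), On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts, *J. Mathematical Analysis and Applications* 161, 457–473.
9. Hartman, P. and Stampacchia, G. (1966), On some non-linear elliptic differential-functional equations, *Acta Mathematica* 115, 271–310.
10. Konnov, I.V. (2005), A scalarization approach for vector variational inequalities with applications, *J. Global Optimization* 32, 517–527.
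11. Leighton, T., Lu, C.-J., Rao, S. and Srinivasan, A. (2001), New algorithmic aspects of the local lemma with applications to routing and partitioning, *SIAM J. Computing* 31, 626–641.
12. Nyman, K., Su, F.E. and Zerbib, S. (2020), Fair division with multiple pieces, *Discrete Applied Mathematics* 283, 115–122; arXiv:1710.09477.
13. Su, F.E. (1999), Rental harmony: Sperner's lemma in fair division, *American Mathematical Monthly* 106, 930–942.
14. Yang, X.Q. and Goh, C.J. (1997), On vector variational inequalities: application to vector equilibria, *J. Optimization Theory and Applications* 95, 431–443.
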